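# Phantom Topics in the Combined Latent and Logistic Regression Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suh, Huo, Heim and Seversky estimate the number of topics in a citation network by the rank of a trace-penalized likelihood estimator. We ask what this rank counts when each paper has several topics. For sparse networks whose topics form crossed classifications, such as field and method, we find the rank exactly. Under a small penalty, two classifications produce a block of phantom factors precisely when their assortativity coefficients add up to more than one. Beyond this threshold, no monotone convex penalty on the eigenvalues gives an estimator that is both consistent and of the correct rank. Beyond a second sharp threshold, accepting bias does not help either. Finally, we show that an exponential loss with the same trace penalty recovers the exact rank for arbitrary bounded, non-degenerate loadings, with no irrepresentable condition.

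## 1 Introduction

Consider a citation network on $n$ papers, with $X_{ij}=X_{ji}=1$ if one of the papers $i,j$ cites the other, and $X_{ij}=0$ otherwise. In the model of Suh, Huo, Heim and Seversky [1], the links are independent and

$$
\mathbb P(X_{ij}=1)=\frac{e^{\alpha+L_{ij}+S_{ij}}}{1+e^{\alpha+L_{ij}+S_{ij}}},\qquad i<j. \tag{1}
$$

The sparse matrix $S$ describes ad-hoc citations. The matrix $L$ is the centered version of $F^TDF$, where $F\in\{0,1\}^{K\times n}$ lists the topics of the papers and the diagonal matrix $D$ holds positive weights. The model is fitted by maximum likelihood, with an $L_1$ penalty on $S$ and a trace penalty on $L$. The rank of the fitted matrix $\widehat L$ is reported as the number of topics.

The theory in [1], like that of Ma and Ma [2], bounds a Frobenius error, which does not determine the rank. We ask what $\operatorname{rank}(\widehat L)$ counts. It turns out to count the topics together with certain products of topics that are absent from the model. We call these products *phantom topics*. For instance, suppose that each paper has each of $K$ topics independently with probability $1/2$, and that all weights equal $d$. Under a small penalty, the fitted rank is $K$ if $e^d<9$, and $K(K+1)/2$ if $e^d>9$.

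Rank consistency of trace penalties is known to depend on an *irrepresentable condition* on the Hessian of the loss (Bach [3]; Lee, Sun and Taylor [4]). The closest work on networks is by Fan, Ge and Hou [5], who treat a dense logistic model with covariates. They identify the convex estimator with a low-rank one under a condition of this kind (their Assumption 7). They verify it for two equal disjoint communities and expect it to hold in typical applications. Our results add to this literature in three ways.

1. We evaluate the condition for overlapping topics, and we find the exact rank when it fails. For that case, Fadili, Garrigos, Malick and Peyré [6] give lower and upper bounds on the rank, for least squares in fixed dimension.
2. Our impossibility result holds simultaneously for all monotone convex penalties on the eigenvalues and all tuning parameters, including those chosen from the data. The trace penalty attains both of its thresholds.
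3. We give a single convex program that is rank consistent without the condition. The remedy in [3] uses two stages.

An analogous failure of penalized logistic regression is known for strongly coupled Ising models [7]. The exponential loss we use is the interaction screening loss of Vuffray, Misra, Lokhov and Chertkov [8], in the form given by Shah, Shah and Wornell [9]. The latter work allows nuclear norm constraints and bounds the estimation error. Our proofs pass through a factorized problem and a leave-one-out argument, an approach due to Chen, Chi, Fan, Ma and Yan [10] and also used in [5].

Section 2 describes crossed topics, and Section 3 defines the estimators. Section 4 states the results, which are illustrated in Section 5. Section 6 lists open questions. All proofs are in the Appendix.

## 2 Model Formulation

Let $J=I-\mathbf 1\mathbf 1^T/n$ and $\mathcal C=\{L\succeq0: L\mathbf 1=0\}$. Stars mark the true parameters, so that $L^*=JF^TDFJ\in\mathcal C$. We write $\circ$ for the entrywise product and $\|\cdot\|_\infty$ for the largest absolute entry. **Exponentials and logarithms of matrices are always entrywise.**

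In a *crossed design*, the topics are divided into $m$ *facets*. Facet $a$ has $q_a\ge2$ topics, each of weight $d_a>0$, so $K=\sum_aq_a$. Every paper has one topic from each facet. This gives $Q=\prod_aq_a$ *types* of papers, which are equally frequent. The numbers $m,q_a,d_a$ stay fixed as $n$ grows. The first simulation scenario of [1] has $m=1$.

We measure the strength of facet $a$ by

$$
t_a=\tau_a(d_a)\in(0,1),\qquad \tau_a(d)=\frac{e^d-1}{e^d+q_a-1},
$$

and order the facets so that $t_1\ge\dots\ge t_m$. In a sparse network, the fraction of links whose ends agree in facet $a$ tends to $1/q_a+(1-1/q_a)t_a$. Thus $t_a$ is Newman's assortativity coefficient [11].

Let $E_a$ have $(i,j)$ entry $q_a-1$ if papers $i$ and $j$ agree in facet $a$, and $-1$ otherwise. For a set $A$ of facets, let $E_A$ be the entrywise product of the $E_a$ with $a\in A$, and put $E_\emptyset=\mathbf 1\mathbf 1^T$. The matrices $\Pi_A=E_A/n$ are the mutually orthogonal projections of the analysis of variance. The range $V_A$ of $\Pi_A$ has dimension $r_A=\prod_{a\in A}(q_a-1)$.

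For $s\in[0,1)^m$, write $s_A=\prod_{a\in A}s_a$ and define

$$
L(s)=\sum_a\frac{\tau_a^{-1}(s_a)}{q_a}E_a,\qquad G(s)=\sum_As_AE_A .
$$

The entries of $G(s)$ are $\prod_a(1+s_a(E_a)_{ij})$, and they average to one. Comparing the two values of each factor shows that

$$
L^*=L(t),\qquad e^{L(s)}\text{ is a scalar multiple of }G(s). \tag{2}
$$

The range of $L^*$ is the *topic space* $V=\bigoplus_aV_a$. Its dimension is $K-m$, because centering removes one dimension from each facet. This is the rank that an estimator should return.

## 3 Estimation

With $\mathbb L_n$ the log-likelihood of (1), the estimator of [1] is

$$
(\widehat\alpha,\widehat L,\widehat S)=\operatorname*{arg\,min}_{\alpha\in\mathbb R,\ L\in\mathcal C,\ S=S^T}\Big\{-\frac1n\mathbb L_n(\alpha,L,S)+\gamma\sum_{i\ne j}|S_{ij}|+\delta\operatorname{tr}L\Big\}, \tag{3}
$$

where $\gamma,\delta>0$. No bound is imposed on the entries of $L$. Define

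$$
\rho=\frac1{n^2}\sum_{i,j}e^{\alpha^*+L^*_{ij}},\qquad \nu=n\rho,\qquad \kappa=\min\{1,2n\gamma\},\qquad \lambda=\frac{2\delta}{\kappa\rho}.
$$

Here $\nu$ is asymptotically the mean degree. The two tuning parameters affect our results only through the *effective penalty* $\lambda$.

We also consider the *screening estimator*, in which $\lambda$ is chosen directly:

$$
(\widetilde\alpha,\widetilde L)=\operatorname*{arg\,min}_{\alpha\in\mathbb R,\ L\in\mathcal C}\Big\{\frac1{n^2}\sum_{i,j}X_{ij}e^{-\alpha-L_{ij}}+\alpha+\frac\lambda n\operatorname{tr}L\Big\}. \tag{4}
$$

Both programs are convex. The likelihood has more curvature at pairs that are more likely to be linked. In (4), the expected curvature at the truth is asymptotically the same for all pairs outside the support of $S^*$.

## 4 Exact rank of the estimators

The following assumptions are in force throughout.

**Assumption 4.1 (Sparse network).** We have $\nu/\log n\to\infty$ and $\nu=o(n^{2/3})$.

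**Assumption 4.2 (Few ad-hoc links).** The matrix $S^*$ is symmetric, and the largest number of nonzero entries in one of its rows is $o(\sqrt\nu)$. Their positions and values are arbitrary.

**Assumption 4.3 (Bounded, non-degenerate factors).** The matrix $L^*\in\mathcal C$ has fixed rank $r^*\ge1$ and bounded entries, and its nonzero eigenvalues are of order $n$.

Crossed designs satisfy Assumption 4.3. Positive constants $c,C$ depend only on the fixed parameters, and all statements are for sufficiently large $n$. *With high probability* means with probability $1-O(n^{-2})$, so such statements also hold simultaneously over any grid of at most $n$ admissible tuning values.

**Theorem 4.4.** *Consider a crossed design with $t_a+t_b\ne1$ for all $a\neq b$. There are $C_0,\lambda_0>0$ such that, if $C_0\sqrt{\log n/\nu}\le\lambda\le\lambda_0$, then with high probability $\widehat L$ is unique and*

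$$
\operatorname{rank}(\widehat L)=K-m+\sum_{a<b:\ t_a+t_b>1}(q_a-1)(q_b-1). \tag{5}
$$

*Moreover, with $\chi_{ab}=(t_a+t_b-1)_+$, $\sigma_a=(1-t_a)(1+(q_a-1)t_a)$ and certain constants $k_a>0$,*

$$
\Big\|\widehat L-L^*+\lambda\sum_ak_aE_a-\lambda\sum_{a<b}\frac{\chi_{ab}}{\sigma_a\sigma_b}E_{\{a,b\}}\Big\|_F\le Cn(\lambda^2+\nu^{-1/2}). \tag{6}
$$

*Formula (5) persists if the type proportions and the individual topic weights are changed by at most a sufficiently small constant.*

By (6), the phantom directions are the interactions between two facets. Their eigenvalues are of order $n\lambda$, so in this range a larger penalty makes them larger. The last assertion covers papers whose types are drawn independently and uniformly.

Next we consider penalties that do not vanish.

**Theorem 4.5.** *Consider a crossed design with $m\ge2$, and fix $\lambda\in(0,1)$.*

1. *If $t_1+t_2-1<\lambda<t_m$, then with high probability $\operatorname{rank}(\widehat L)=K-m$ and*
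$$\|\widehat L-L(t_1-\lambda,\dots,t_m-\lambda)\|_F\le Cn\nu^{-1/2}.$$
2. *There is $t_0=t_0(\lambda,q_1,\dots,q_m)<1$ such that, if $t_m>t_0$, then with high probability $\operatorname{rank}(\widehat L)=Q-1$.*

The fitted rank can therefore be exponential in $K$. For three or more sufficiently strong facets, it is not even monotone in $\delta$, since $Q-1$ exceeds the value in (5).

The first assertion removes the phantoms at the cost of lowering every assortativity coefficient by more than $t_1+t_2-1$. We now show that this cost cannot be reduced.

**Definition 4.6.** A *spectral penalty* is a convex function $\Omega$ on the positive semidefinite cone that is invariant under orthogonal conjugation and nondecreasing in the order $\preceq$. A *spectral fit* is the matrix $L$ in a minimizer of (3), for some $\gamma>0$, after $\delta\operatorname{tr}L$ is replaced by some spectral penalty. The fit is *$B$-faithful* if

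$$
\operatorname{rank}(L)=K-m,\qquad \operatorname{tr}L\le Bn,\qquad v^TLv\ge n|v|^2/B\quad\text{for all }v\in V .
$$

Spectral penalties include all unitarily invariant norms, their squares, and sums of these. A faithful fit has the correct rank and retains every topic, but it may be heavily biased.

**Theorem 4.7.** *Consider a crossed design with $m\ge2$, and fix $B$. With probability tending to one, every $B$-faithful spectral fit $L$ satisfies $\|L-L(s)\|_F\le Cn\nu^{-1/2}$ for some $s\in(0,1)^m$ with*

$$
c\le s_a\le t_a-(t_1+t_2-1)+o(1)\qquad\text{for all }a. \tag{7}
$$

*The $o(1)$ term is uniform in $\Omega$ and $\gamma$. Consequently, with probability tending to one:*

1. *If $t_1+t_2\le1$, a suitably tuned trace penalty gives the correct rank and Frobenius error $o(n)$.*
2. *If $1<t_1+t_2<1+t_m$, every spectral fit of the correct rank has Frobenius error at least $cn$. A suitably tuned trace penalty is $B$-faithful for some fixed $B$.*
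3. *If $t_1+t_2\ge1+t_m$, no spectral fit is $B$-faithful.*

The authors of [1] ask for a way to choose $(\gamma,\delta)$ that comes with guarantees. In the third regime, no choice yields a faithful fit. Changing the loss removes the obstruction, for any design.

**Theorem 4.8.** *Let $L^*$ be any matrix satisfying Assumption 4.3. There are $C_0,\lambda_0>0$ such that, if $C_0\sqrt{\log n/\nu}\le\lambda\le\lambda_0$, then with high probability (4) has a unique solution, and*

$$
\operatorname{rank}(\widetilde L)=\operatorname{rank}(L^*),\qquad \|\widetilde L-L^*\|_F\le Cn\lambda .
$$

For example, one may take for $\lambda$ the power of two nearest to $(\log n/\widehat\nu)^{1/4}$, where $\widehat\nu$ is the observed mean degree.

## 5 Examples

The table evaluates the theorems for a small penalty. Its entries are asymptotic values, not simulation results.

| Design | $\operatorname{rank}L^*$ | $\operatorname{rank}\widehat L$ | $\operatorname{rank}\widetilde L$ |
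|---|---|---|---|
| $K$ disjoint topics | $K-1$ | $K-1$ | $K-1$ |
| 5 fields $\times$ 5 methods, $e^d<6$ | 8 | 8 | 8 |
| 5 fields $\times$ 5 methods, $e^d>6$ | 8 | 24 | 8 |
| 10 independent topics, $e^d<9$ | 10 | 10 | 10 |
| 10 independent topics, $e^d>9$ | 10 | 55 | 10 |
| 3 facets of 2 topics, $e^{d_a}=9,9,3$ | 3 | 6 | 3 |

In the fourth and fifth rows, each topic is present with probability $1/2$. After centering, such a topic of weight $d$ is the same as a facet of two topics of weight $d/2$. Its coefficient is $\tanh(d/4)$, which exceeds $1/2$ exactly when $e^d>9$. In the last row $t=(0.8,0.8,0.5)$, which lies in the third regime of Theorem 4.7.

The first row bears on Table 1 of [1]. There AIC and BIC select ranks $2,3,4$ for $3,4,5$ disjoint topics, and these are the ranks of the centered matrices.

## 6 Discussion

Phantom topics come from the bias of the penalty, so a larger network does not remove them. Under a vanishing penalty their eigenvalues are $o(n)$. One can therefore discard them by a further thresholding step, or avoid them by using (4).

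Several questions remain. First, formula (5) is proved only near equal topic sizes, and Theorem 4.7 only for exactly equal sizes. We do not have a closed form for general loadings. Second, our results concern sparse networks, where the logistic link is close to the exponential. The thresholds for dense networks should depend on $\alpha^*$. Finally, it would be useful to let $K$ grow with $n$, and to decide whether the factor $\sqrt{\log n}$ in the lower limit for $\lambda$ is needed.

## 7 Appendix

We first put (3) and (4) in a common form. We then prove Lemma 7.4, which turns an approximate solution of the noiseless problem into an exact statement about the rank. The proofs of the four theorems follow.

### 7.1 Preliminary

Write $\eta=\nu^{-1/2}$ and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. We use two published results.

**Lemma 7.1 ([12], Theorem 5.2).** *Let $X^0$ be the adjacency matrix of a graph with independent links of probability at most $d/n$, where $d\ge\log n$. Then $\|X^0-\mathbb EX^0\|_{op}\le C\sqrt d$ with probability at least $1-n^{-2}$.*

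**Lemma 7.2 ([13], Lemma 5.4).** *For $U,U'\in\mathbb R^{n\times r}$,*

$$
\|U'U'^T-UU^T\|_F^2\ge2(\sqrt2-1)\,\sigma_{\min}(U)^2\min_{O\text{ orthogonal}}\|U'O-U\|_F^2 .
$$

Multiply (3) by $2n$ and minimize over $S$. As in [14], this clips the derivative of each logistic term to $[-\kappa,\kappa]$. Now divide by $\kappa$, and substitute $e^\alpha=\kappa\rho e^\beta$ and $\Theta=\beta\mathbf 1\mathbf 1^T+L$. The problem becomes

$$
\min_{\beta\in\mathbb R,\ L\in\mathcal C}\ \ell(\Theta)+\lambda\nu\operatorname{tr}L. \tag{8}
$$

Here $\ell(\Theta)=\sum_{i\ne j}\{X_{ij}\ell_1(\Theta_{ij})+(1-X_{ij})\ell_0(\Theta_{ij})\}$. The functions $\ell_0,\ell_1$ are convex, with

$$
\ell_0'(x)=p(x):=\min\Big\{1,\frac{\rho e^x}{1+\kappa\rho e^x}\Big\},\qquad -\ell_1'(x)=w(x):=\min\Big\{1,\frac{1}{\kappa(1+\kappa\rho e^x)}\Big\}.
$$

Uniformly in $\kappa\in(0,1]$,

$$
\tfrac12\min\{1,\rho e^x\}\le p(x)\le\min\{1,\rho e^x\},\qquad (1+\rho e^x)^{-1}\le w(x)\le1. \tag{9}
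$$

Program (4) also takes the form (8), after multiplying by $\rho n^2$ and substituting $e^\alpha=\rho e^\beta$. Its loss is $\ell(\Theta)=\sum_{i,j}(X_{ij}e^{-\Theta_{ij}}+\rho\Theta_{ij})$.

Set $\omega=0$ for (3) and $\omega=1$ for (4). Let $\Theta^*=(\alpha^*-\log\rho)\mathbf 1\mathbf 1^T+L^*$, which has bounded entries. In a crossed design, $e^{\Theta^*}=G(t)$ by (2). Define the residual $R(\Theta)=-\nabla\ell(\Theta)$ and the functions

$$
\Phi_{ij}(x)=e^{-\omega x}(e^{\Theta^*_{ij}}-e^x),\qquad \Phi(\Theta)=(\Phi_{ij}(\Theta_{ij}))_{i,j}.
$$

On bounded intervals, $-C\le\Phi_{ij}'\le-c$.

**Lemma 7.3.** *The absolute row sums of $\mathbb EX-\rho e^{\Theta^*}$ are $o(\sqrt\nu)$. With high probability, all degrees are at most $C\nu$ and $\|X-\rho e^{\Theta^*}\|_{op}\le C\sqrt\nu$. On this event, uniformly over $\kappa$ and over bounded $\beta$ and $L\in\mathcal C$ with bounded entries,*

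$$
R(\Theta)=e^{-\omega\Theta}\circ(X-\rho e^\Theta)+\mathcal E, \tag{10}
$$

*where $\mathcal E$ has absolute row sums $o(\sqrt\nu)$, and*

$$
\|R(\Theta)-\rho\Phi(\Theta)\|_{op}\le C\sqrt\nu. \tag{11}
$$

*Proof.* Off the support of $S^*$, the entries of $\mathbb EX-\rho e^{\Theta^*}$ are $O(\rho^2)$, except that the diagonal entries are $O(\rho)$. Since $\rho\nu=o(\sqrt\nu)$, the first claim follows.

Couple $X$ with a network $X^0$ having $S^*=0$, so that they agree off the support of $S^*$. Then $\|X-X^0\|_{op}=o(\sqrt\nu)$. Lemma 7.1 and Chernoff's bound give the second claim.

For $\omega=1$ we have $\mathcal E=0$. For $\omega=0$ we have $|\mathcal E_{ij}|\le C(\rho X_{ij}+\rho^2)$ when $i\ne j$, and $|\mathcal E_{ii}|\le C\rho$. This proves (10).

Schur's inequality gives $\|M\circ L\|_{op}\le\|L\|_\infty\|M\|_{op}$ for $L\succeq0$. Summing the exponential series,

$$
\|M\circ e^{-L}\|_{op}\le e^{\|L\|_\infty}\|M\|_{op}. \tag{12}
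$$

Taking $M=X-\rho e^{\Theta^*}$ proves (11). ∎

From now on we work on the event of Lemma 7.3.

### 7.2 Lemma 7.4

**Lemma 7.4.** *Fix $B,g>0$ and an integer $r\ge1$. There are $\epsilon_0,C_0>0$ with the following property. Let $C_0\sqrt{\log n/\nu}\le\lambda\le1$ and $0\le\epsilon\le\epsilon_0$. Let $\Theta^\circ=\beta^\circ\mathbf 1\mathbf 1^T+L^\circ$ and $Y=Y^T$ be deterministic, where $L^\circ\in\mathcal C$ has rank $r$. Let $P$ be the orthogonal projection onto the range of $L^\circ$. Suppose that*

- *(a) $|\beta^\circ|,\ \|L^\circ\|_\infty,\ n\|Y\|_\infty\le B$, and $L^\circ\succeq g\lambda nP$;*
- *(b) $Y\mathbf 1=0$, $YP=P$, and $I-Y\succeq g(I-P)$;*
- *(c) $\|\Phi(\Theta^\circ)-\lambda nY\|_\infty\le\epsilon\lambda$.*

*Then with high probability (8) has a unique minimizer $(\beta,L)$. It satisfies $\operatorname{rank}(L)=r$ and $\|L-L^\circ\|_F\le Cn(\epsilon\lambda+\eta)$.*

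*Proof.* Put $\zeta=\epsilon\lambda+\eta$ and $\theta=\epsilon_0+1/C_0$, so that $\zeta\le\theta\lambda$. The constants $c,C$ below do not depend on $\theta$, which we take sufficiently small. By (b), $P\preceq Y^2$, and hence $P_{ii}\le B^2/n$.

Let $\mathcal K$ be the compact convex set of pairs $(\beta,U)\in\mathbb R\times\mathbb R^{n\times r}$ such that $|\beta|\le B+1$, $U^T\mathbf 1=0$, and every row $u_i$ of $U$ has length at most $\sqrt B+1$. Let $(\beta,U)$ minimize

$$
f(\beta,U)=\ell(\beta\mathbf 1\mathbf 1^T+UU^T)+\lambda\nu\|U\|_F^2
$$

over $\mathcal K$. Write $L=UU^T$, $\Theta=\beta\mathbf 1\mathbf 1^T+L$ and $R=R(\Theta)$. We will show that $(\beta,L)$ solves (8).

**Step 1: Frobenius error.** The matrix $\Delta=\Theta-\Theta^\circ$ has rank at most $2r+1$. Integrating the gradient from $\Theta^\circ$ to $\Theta$, and using (11) and (c), gives

$$
\ell(\Theta)-\ell(\Theta^\circ)\ge-\lambda\nu\langle Y,\Delta\rangle+c\rho\|\Delta\|_F^2-C\nu\zeta\|\Delta\|_F .
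$$

By (b), $\langle Y,\Delta\rangle\le\operatorname{tr}L-\operatorname{tr}L^\circ$. Since $\Theta^\circ$ comes from a point of $\mathcal K$, minimality yields the first bound below, and (11) then yields the second:

$$
\|\Theta-\Theta^\circ\|_F\le Cn\zeta,\qquad \|R-\lambda\nu Y\|_{op}\le C\nu\zeta. \tag{13}
$$

By centering, $\|\Delta\|_F^2=n^2(\beta-\beta^\circ)^2+\|L-L^\circ\|_F^2$. So the constraint on $\beta$ is inactive, and $\mathbf 1^TR\mathbf 1=0$. Also $\sigma_{\min}(PU)^2\ge g\lambda n/2$, so $L$ has rank $r$.

**Step 2: Quadratic growth.** Take any $(\beta',U')\in\mathcal K$. Multiply $U'$ on the right by an orthogonal matrix so as to minimize $\|P(U'-U)\|_F$. Put $H=U'-U$ and $N^2=n(\beta'-\beta)^2+\|H\|_F^2$. We claim that

$$
f(\beta',U')-f(\beta,U)\ge c\lambda\nu N^2. \tag{14}
$$

Now let $\Delta=\Theta'-\Theta$, so that $\|\Delta\|_F\le C\sqrt n\,N$. Define nonnegative weights by $W=\rho(\mathbf 1\mathbf 1^T-I-X)$ if $\omega=0$, and by $W=X\circ e^{-\Theta^*}$ if $\omega=1$. In both cases $\|W-\rho\mathbf 1\mathbf 1^T\|_{op}\le C\sqrt\nu$, by Lemma 7.3 and (12). On bounded intervals, the $(i,j)$ term of $\ell$ has curvature at least $cW_{ij}$.

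First-order optimality on $\mathcal K$ gives $\langle\lambda\nu I-R,UH^T+HU^T\rangle\ge0$. The left side of (14) is therefore at least

$$
\langle\lambda\nu I-R,HH^T\rangle+c\sum_{i,j}W_{ij}\Delta_{ij}^2 .
$$

By (b) and (13), the first term is at least $g\lambda\nu\|(I-P)H\|_F^2-C\nu\zeta N^2$.

For the second term, let $\Delta_0=(\beta'-\beta)\mathbf 1\mathbf 1^T+P\Delta P$. This is an orthogonal projection of $\Delta$, and $\|\Delta_0\|_\infty\le C\|\Delta\|_F/n$. The matrix $\Delta_0\circ(2\Delta-\Delta_0)$ is entrywise at most $\Delta\circ\Delta$. It has bounded rank and Frobenius norm at most $CN^2$, and its entries sum to $\|\Delta_0\|_F^2$. Hence

$$
\sum_{i,j}W_{ij}\Delta_{ij}^2\ge\rho\|\Delta_0\|_F^2-C\sqrt\nu N^2 .
$$

Lemma 7.2, applied to $PU$ and $PU'$, gives $\|\Delta_0\|_F^2\ge n^2(\beta'-\beta)^2+c\lambda n\|PH\|_F^2$. Adding the two terms proves (14), because $\sqrt\nu\le\nu\zeta\le\theta\lambda\nu$.

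**Step 3: Leaving out one paper.** Fix $i$ and let $\xi_j=X_{ij}-\mathbb EX_{ij}$. Then $\xi_i=0$ and $\sum_j\xi_j^2\le\sum_j|\xi_j|\le C\nu$. Define

$$
\Xi(u,U)=\sum_j\xi_je^{-\omega u^Tu_j}u_j .
$$

Let $f_i$ be $f$ with row and column $i$ of $X$ replaced by their expectations. Choose a minimizer $(\beta',U')$ of $f_i$ on $\mathcal K$ as a measurable function of the remaining links, so that it is independent of $\xi$. Bernstein's inequality and a union bound over a net of mesh $1/n$ give

$$
\sup_{|u|\le\sqrt B+1}|\Xi(u,U')|\le C\sqrt{\nu\log n} \tag{15}
$$

outside an event of probability $O(n^{-3})$. We assume (15) for every $i$. It is unchanged when $U'$ is rotated as in Step 2.

We have $f-f_i=2\sum_j\xi_j\psi(\beta+u_i^Tu_j)$ for a function $\psi$ with $\psi'(x)=-e^{-\omega x}+O(\rho)$ on bounded intervals. By (14) and the minimality of $(\beta',U')$,

$$
c\lambda\nu N^2\le(f-f_i)(\beta',U')-(f-f_i)(\beta,U).
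$$

Move from $(\beta',U')$ to $(\beta,U)$ in three stages.

- Changing row $i$ alters $f-f_i$ by at most $C(\sqrt{\nu\log n}+\rho\nu)N$, by (15).
- Changing the other rows alters it by at most $C\sum_j|\xi_j||u_j'-u_j|\le C\sqrt\nu N$.
- Changing the intercept alters it by at most $C\nu|\beta'-\beta|\le C\sqrt\nu N$.

Thus $N\le C/C_0\le1$. Since $|\Xi(u_i,U)-\Xi(u_i,U')|\le C\sqrt\nu N$, we obtain $|\Xi(u_i,U)|\le C\sqrt{\nu\log n}$. By (10) and the first claim of Lemma 7.3, row $i$ of $RU$ satisfies

$$
(RU)_i=T_i(u_i)+O(\theta\lambda\nu),\qquad T_i(u):=\rho\sum_j\Phi_{ij}(\beta+u^Tu_j)\,u_j. \tag{16}
$$

**Step 4: The row constraints are inactive.** Let $\bar u_i$ be row $i$ of $PU$. From (13) and $P_{ii}\le B^2/n$ we get

$$
|\bar u_i|^2\le B+C\zeta,\qquad |U\bar u_i-L^\circ e_i|=|(L-L^\circ)Pe_i|\le C\zeta\sqrt n ,
$$

where $e_i$ is the $i$th coordinate vector. We also have

$$
\|U-PU\|_F^2=\operatorname{tr}\big((I-P)(L-L^\circ)\big)\le Cn\zeta .
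$$

Since $YU=PU+Y(U-PU)$, row $i$ of $YU$ is $\bar u_i+O(\sqrt\zeta)$. Using (c),

$$
T_i(\bar u_i)=\lambda\nu(YU)_i+O(\nu\zeta)=\lambda\nu\bar u_i+O(\sqrt\theta\,\lambda\nu). \tag{17}
$$

Let $z_i=\lambda\nu u_i-(RU)_i$, which is half the gradient of $f$ in $u_i$. Each $\Phi_{ij}$ is decreasing, so $(T_i(u_i)-T_i(\bar u_i))^T(u_i-\bar u_i)\le0$. Hence (16) and (17) give

$$
z_i^T(u_i-\bar u_i)\ge\lambda\nu|u_i-\bar u_i|^2-C\sqrt\theta\,\lambda\nu|u_i-\bar u_i|. \tag{18}
$$

By (13) and the identity $(I-Y)U=(I-Y)(U-PU)$, we have $\sum_k|z_k|^2\le Cn\theta(\lambda\nu)^2$. So there is $k\ne i$ with $|z_k|\le C\sqrt\theta\,\lambda\nu$ and $|u_k-\bar u_k|\le C\sqrt\theta$. The constraint on row $k$ is inactive.

Add a small positive multiple of $\bar u_i-u_i$ to row $i$, and subtract the same vector from row $k$. This stays in $\mathcal K$, so $(z_i-z_k)^T(u_i-\bar u_i)\le0$. With (18), this gives $|u_i-\bar u_i|\le C\sqrt\theta$. Therefore $|u_i|<\sqrt B+1$ for every $i$.

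**Step 5: Optimality and uniqueness.** Only the centering constraint remains, so $JRJU=\lambda\nu U$. By (b), (13) and Weyl's inequality, $JRJ$ has at most $r$ eigenvalues above $(1-g/2)\lambda\nu$. Hence $\lambda\nu I-JRJ$ is positive semidefinite, and its kernel is the range of $L$.

By convexity, the objective (8) at any feasible $(\beta',L')$ exceeds its value at $(\beta,L)$ by at least $\langle\lambda\nu I-JRJ,L'\rangle\ge0$. So $(\beta,L)$ is a minimizer, and the range of any minimizing $L'$ lies in that of $L$. Points near $(\beta,L)$ on the segment joining two minimizers then come from $\mathcal K$. By (14), the two minimizers coincide. ∎

### 7.3 Proof of Theorem 4.4

Here $\omega=0$ and $\Phi(\Theta)=G(t)-e^\Theta$. Write $\partial_a$ for the derivative in $t_a$. Checking the two possible entries of $E_a$ gives

$$
\phi_a:=\partial_a\log G(t)=\frac{E_a-(q_a-1)t_a\mathbf 1\mathbf 1^T}{\sigma_a}.
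$$

Define

$$
\Gamma=-\sum_a\phi_a+\sum_{a<b}\chi_{ab}\,\phi_a\circ\phi_b,\qquad \Theta^\circ=\Theta^*+\lambda\Gamma .
$$

The centered part of $\Theta^\circ$ is

$$
L^\circ=L^*-\lambda\sum_ak_aE_a+\lambda\sum_{a<b}\frac{\chi_{ab}}{\sigma_a\sigma_b}E_{\{a,b\}},\qquad k_a=\frac1{\sigma_a}\Big(1+\sum_{b\ne a}\frac{\chi_{ab}(q_b-1)t_b}{\sigma_b}\Big).
$$

For small $\lambda$, this matrix lies in $\mathcal C$ and has the rank in (5). Its nonzero eigenvalues are at least $c\lambda n$.

We have $\Phi(\Theta^\circ)=-\lambda\,G(t)\circ\Gamma+O(\lambda^2)$ entrywise. So condition (c) holds with $\epsilon=C\lambda$ if we set

$$
nY=-G(t)\circ\Gamma=\sum_a\partial_aG(t)-\sum_{a<b}\chi_{ab}\,\partial_a\partial_bG(t).
$$

Thus $Y=\sum_Ah_A\Pi_A$, where

$$
h_A=\sum_{a\in A}t_{A\setminus\{a\}}-\sum_{a<b\text{ in }A}\chi_{ab}\,t_{A\setminus\{a,b\}} .
$$

In particular, $h_\emptyset=0$, $h_{\{a\}}=1$ and $h_{\{a,b\}}=\min\{1,t_a+t_b\}$. To verify (b), it remains to show that $h_A<1$ whenever $|A|\ge3$. For $a\notin A$,

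$$
h_{A\cup\{a\}}=t_ah_A+t_A-\sum_{b\in A}\chi_{ab}\,t_{A\setminus\{b\}} .
$$

Keep only one term of the last sum, and use $t_b-\chi_{ab}\le1-t_a$. This gives

$$
h_{A\cup\{a\}}\le t_ah_A+(1-t_a)\,t_{A\setminus\{b\}} .
$$

The right side is less than one if $|A|\ge2$ and $h_A\le1$, so the claim follows by induction. Lemma 7.4 now gives (5) and (6).

For the last assertion, let the proportions and weights change by at most $\epsilon_1$. Regard the $V_A$ as spaces of functions on the $Q$ types, and choose bases that are orthonormal for the uniform proportions. List them by increasing $|A|$, and apply Gram–Schmidt with respect to the new proportions.

This gives mutually orthogonal projections $\Pi_A'$. Here $\Pi'_\emptyset=\mathbf 1\mathbf 1^T/n$, and $\sum_a\Pi_a'$ projects onto the range of the new $L^*$. On each pair of types, the entries of $n\Pi'_A$ and of the new $\Theta^*$ are within $C\epsilon_1$ of their previous values.

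Define $\Gamma$ and $Y$ by the same coefficients as before, with $\Pi_A'$ in place of $\Pi_A$, and again put $\Theta^\circ=\Theta^*+\lambda\Gamma$. The rank of $L^\circ$ is unchanged. Conditions (a) and (b) hold with fixed constants, and (c) holds with $\epsilon=C(\lambda+\epsilon_1)$. So Lemma 7.4 applies again. ∎

### 7.4 Proof of Theorem 4.5

For the first assertion, put $s_a=t_a-\lambda>0$ and $\Theta^\circ=\log G(s)$. Then $L^\circ=L(s)$ by (2). Condition (c) holds with $\epsilon=0$ for

$$
Y=\sum_Ah_A\Pi_A,\qquad h_A=(t_A-s_A)/\lambda .
$$

We have $h_\emptyset=0$, $h_{\{a\}}=1$, and $h_{A\cup\{a\}}=t_ah_A+s_A$ for $a\notin A$. Since $s_A\le t_b-\lambda$ for $b\in A$, induction gives $h_A\le t_1+t_2-\lambda<1$ whenever $|A|\ge2$. Lemma 7.4 applies.

For the second assertion, let $G_1=\sum_AE_A$. Its entries are $Q$ on pairs of the same type and zero elsewhere. Put

$$
nY=G_1-\mathbf 1\mathbf 1^T,\qquad \Theta^\circ=\log\big(G(t)-\lambda nY\big).
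$$

As $t\to(1,\dots,1)$, the argument of the logarithm tends to the entrywise positive matrix $(1-\lambda)G_1+\lambda\mathbf 1\mathbf 1^T$. Hence $\Theta^\circ$ tends to a multiple of $\mathbf 1\mathbf 1^T$ plus a positive multiple of $G_1$.

The span $\mathcal A$ of the $E_A$ consists of the matrices whose $(i,j)$ entry depends only on the set of facets in which $i$ and $j$ agree. It is closed under entrywise operations, so $\Theta^\circ\in\mathcal A$. For $t_m$ close to one, every $E_A$ with $A\ne\emptyset$ therefore has a positive coefficient in $\Theta^\circ$. Lemma 7.4 applies with $r=Q-1$, $P=Y$ and $\epsilon=0$. ∎

### 7.5 Proof of Theorem 4.7

Each variable $\langle X-\mathbb EX,\Pi_A\rangle$ has variance $O(\rho)$. We add to the event of Lemma 7.3 the requirement that all of them are at most one in absolute value. The rest of the argument is deterministic, and uniform in $\Omega$ and $\gamma$.

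Let $L$ be a $B$-faithful spectral fit, with intercept $\beta$, matrix $\Theta$ and residual $R$ as in Section 7.1. Write $M=JRJ$, and let $\Pi$ be the projection onto $V$. Optimality in $\beta$ gives $\mathbf 1^TR\mathbf 1=0$. Optimality in $L$ and the convexity of $\Omega$ give

$$
\langle R,L'\rangle\le\langle R,L\rangle\qquad\text{whenever }L'\in\mathcal C\text{ and }\Omega(L')\le\Omega(L). \tag{19}
$$

Applying (19) to rotations of $L$ that fix $\mathbf 1$ shows that $M$ commutes with $L$. Take a common eigenbasis of $\mathbf 1^\perp$, and let $\nu\mu$ be the smallest eigenvalue of $M$ on the range of $L$. Setting one eigenvalue of $L$ to zero in (19), or exchanging two of them, shows that

$$
\mu\ge0,\qquad M\succeq\nu\mu I\ \text{ on }\operatorname{range}L,\qquad M\preceq\nu\mu I\ \text{ on }\ker L\cap\mathbf 1^\perp. \tag{20}
$$

In particular, $ML\succeq0$.

**Step 1: The intercept is bounded.** By links and non-links we mean ordered pairs $i\ne j$. Write $w_{ij}=w(\Theta_{ij})$ and $p_{ij}=p(\Theta_{ij})$. There are $(1+o(1))n\nu$ links, and $\mathbf 1^TR\mathbf 1=0$ gives

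$$
\Sigma:=\sum_{\text{non-links}}p_{ij}=\sum_{\text{links}}w_{ij}\le Cn\nu .
$$

At least half of the papers have $L_{ii}\le2B$, so at least $n^2/5$ non-links have $L_{ij}\ge-2B$. By (9), $\beta\le C$.

The degree bound and $|L_{ij}|\le(L_{ii}+L_{jj})/2$ give $\sum_{\text{links}}|L_{ij}|\le Cn\nu$. So half of the links have $|L_{ij}|\le C$, and $\Sigma\ge cn\nu$.

Since $\langle R,L\rangle\ge0$, we also have $\sum_{\text{non-links}}p_{ij}L_{ij}\le Cn\nu$. Each negative term of this sum is at least $-C\rho$, so the same bound holds for the sum of the positive terms. By Markov's inequality, half of the mass $\Sigma$ lies on pairs with $L_{ij}\le C$. Hence $cn\nu\le n^2\rho e^{\beta+C}$, and $\beta\ge-C$.

**Step 2: The entries are bounded.** Let $T^2=L_{ii}$ be the largest diagonal entry, and put $y=Le_i/T$. Then $\mathbf 1^Ty=0$, $|y_j|\le T$ and $|y|^2\le Bn$.

Write $L=UU^T$ with $K-m$ columns. Then $y$ is the image under $U$ of a unit vector, and faithfulness gives $\sigma_{\min}(\Pi U)^2\ge n/B$. Therefore

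$$
n/B\le y^T\Pi y\le C\|y\|_1^2/n .
$$

Since $y$ is centered, its positive coordinates sum to at least $cn$. By the Cauchy–Schwarz inequality, at least $c_1n$ of them exceed some constant $c_1>0$.

Since $(ML)_{ii}\ge0$, we have $(Ry)_i\ge\mathbf 1^TRy/n$. Put $b_n=\min\{\nu T,\sqrt{n\nu}\}$. The absolute column sums of $R$ are at most $n$ and total $2\Sigma$. Using $|y_j|\le T$ and $|y|^2\le Bn$ in turn gives $|\mathbf 1^TRy|/n\le Cb_n$.

In $(Ry)_i$, the links contribute at most $Cb_n$. The non-links with $y_j<0$ contribute at most $C\rho\|y\|_1\le C\nu$. The remaining non-links contribute at most $-cn\min\{1,\rho e^{c_1T}\}$, by (9). Thus

$$
\min\{n,\nu e^{c_1T}\}\le C(\nu+b_n).
$$

The right side is $o(n)$, so $e^{c_1T}\le C(1+T)$ and $T\le C$. We may now use (10) and (11).

**Step 3: Symmetrization.** Let $\bar L=\sum_{A\ne\emptyset}\theta_AE_A$ be the orthogonal projection of $L$ onto the space $\mathcal A$ of Section 7.4. Then $0\le\theta_A\le B$ and $\theta_{\{a\}}\ge1/B$.

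Average $OLO^T$ over the orthogonal matrices that preserve every $V_A$. The result is $\bar L$ plus a positive semidefinite matrix, so $\Omega(\bar L)\le\Omega(L)$.

Put $\Delta=L-\bar L$ and $\bar\Theta=\Theta-\Delta$. The matrix $\Delta$ has bounded rank and is orthogonal to $\mathcal A$, which contains $G(t)$ and $e^{\bar\Theta}$. By (19) and (11),

$$
0\le\langle R,\Delta\rangle\le-\rho\langle e^\Theta-e^{\bar\Theta},\Delta\rangle+C\sqrt\nu\|\Delta\|_F\le-c\rho\|\Delta\|_F^2+C\sqrt\nu\|\Delta\|_F .
$$

Hence $\|\Delta\|_F\le Cn\eta$.

With respect to $V\oplus V^\perp$, the off-diagonal block of $L$ thus has norm $O(n\eta)$, while its block on $V$ has eigenvalues at least $n/B$. Since $\operatorname{rank}L=\dim V$, the range of $L$ is $LV$. It makes an angle $O(\eta)$ with $V$. For the same reason the Schur complement of the block on $V$ vanishes, so the block on $V^\perp$ has norm $O(n\eta^2)$. Therefore $\theta_A=O(\eta^2)$ for $|A|\ge2$.

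Define $s_a=\tau_a(q_a\theta_{\{a\}})\ge c$. Then $\|L-L(s)\|_F\le Cn\eta$. By (2), $e^{\bar\Theta}=zG(s)+O(\eta^2)$ entrywise, for some scalar $z$.

Let $\mu_A=\langle R,\Pi_A\rangle/(\nu r_A)$. In (10), expand $e^\Theta$ around $\bar\Theta$. The linear term contributes nothing to $\mu_A$, because $e^{\bar\Theta}\circ\Pi_A\in\mathcal A$. The remainder contributes $O(\|\Delta\|_F^2/n^2)=O(\eta^2)$. On our event, $\langle X-\rho G(t),\Pi_A\rangle=o(\sqrt\nu)$. Hence $\mu_A=t_A-zs_A+o(\eta)$. Since $\mu_\emptyset=0$, we get $z=1+o(\eta)$, and so

$$
\mu_A=t_A-s_A+o(\eta). \tag{21}
$$

**Step 4: The level $\mu$ is at least of order $\eta$.** Let $Z=R-\rho\Phi(\Theta)$. We have $\|\rho\Phi(\Theta)\|_F\le C\nu$, $\|R\|_F^2\ge cn\nu$ and $\operatorname{tr}R=0$. Together with (11), these give

$$
\|Z\|_{op}\le C\sqrt\nu,\qquad \|Z\|_F^2\ge cn\nu,\qquad |\operatorname{tr}Z|\le C\nu .
$$

So the positive eigenvalues of $Z$ sum to at least $cn\sqrt\nu$. At least $c_2n$ of them therefore exceed $2c_2\sqrt\nu$, for some constant $c_2>0$. The matrix $\rho\Phi(\Theta)$ has only $O(\nu)=o(n)$ eigenvalues below $-c_2\sqrt\nu$.

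It follows that $v^TRv\ge c_2\sqrt\nu|v|^2$ on a subspace of dimension at least $c_2n/2$. This subspace contains a nonzero vector of $\ker L\cap\mathbf 1^\perp$. By (20), $\mu\ge c_2\eta$.

**Step 5: Conclusion.** A unit vector of $V$ has a component of length $O(\eta)$ in $\ker L$. A unit vector of $V_{\{1,2\}}$ has a component of length $O(\eta)$ in the range of $L$. The kernel and the range of $L$ are invariant under $M$, and $\|M\|_{op}\le C\nu$. So (20) gives

$$
\mu_{\{a\}}\ge\mu-C\eta^2,\qquad \mu_{\{1,2\}}\le\mu+C\eta^2 .
$$

Put $x=\min_a(t_a-s_a)$. By (21) and Step 4, $x\ge\mu-o(\eta)\ge c\eta$. Since $0<s_a\le t_a-x$,

$$
x(t_1+t_2-x)\le t_1t_2-s_1s_2\le x+o(\eta).
$$

Dividing by $x$ gives $x\ge t_1+t_2-1-o(1)$, which is (7).

The first consequence follows from Theorem 4.5(1), by letting $\lambda$ tend to zero sufficiently slowly. For the second, a fit of the correct rank within a small multiple of $n$ of $L^*$ is $B$-faithful for a fixed $B$. Then (7) keeps it at distance at least $cn$ from $L^*=L(t)$. A faithful trace fit exists by Theorem 4.5(1). In the third regime, (7) is impossible for $a=m$. ∎

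### 7.6 Proof of Theorem 4.8

Here $\omega=1$ and $\Phi(\Theta)=e^{\Theta^*-\Theta}-\mathbf 1\mathbf 1^T$. Let $P$ be the projection onto the range of $L^*$. By Assumption 4.3, $L^*\succeq cnP$, and so $n\|P\|_\infty\le C$. Put

$$
Y=P,\qquad \Theta^\circ=\Theta^*-\lambda nP .
$$

For small $\lambda$, the matrix $L^\circ=L^*-\lambda nP$ has rank $r^*$, and conditions (a) and (b) of Lemma 7.4 hold. Entrywise,

$$
\Phi(\Theta^\circ)=e^{\lambda nP}-\mathbf 1\mathbf 1^T=\lambda nY+O(\lambda^2),
$$

so (c) holds with $\epsilon=C\lambda$. The lemma gives uniqueness and the rank. It also gives $\|\widetilde L-L^*\|_F\le Cn(\lambda+\eta)\le Cn\lambda$. ∎
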